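# Honest Importance Sampling with Coupled Regenerative Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling with several Markov chains yields Bayes factors and expectations for many densities from runs made at only a few. Tan, Doss and Hobert (2015) used regeneration to attach standard errors to these estimates. Their theorem, like its extensions to polynomially ergodic chains, requires independent chains. This excludes antithetic variates and common random numbers, under which the joint process need not regenerate or even be irreducible. We remove the requirement. Each chain is assumed to be Harris ergodic with its own minorization condition, and the chains may be coupled in any nonanticipating way. The only moment condition is that certain centered tour sums have finite variance. For independent chains of comparable lengths, this condition is necessary for the estimators to be jointly root-$n$ consistent. Our variance estimator sums products of tours that overlap in time, and has no tuning parameter. If the coupling obeys a law of large numbers, the variance estimator is consistent, and if its limit is positive, the studentized error is asymptotically standard normal. Consistency is almost sure under the ergodicity and moment conditions of Tan, Doss and Hobert. Without a law of large numbers the usual confidence interval can have arbitrarily small coverage, and we give a modified interval that remains asymptotically valid. In a Gaussian example, coupling reduces the variance by an arbitrarily large factor although the joint process never regenerates.

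*Key words and phrases:* Antithetic variates, common random numbers, importance sampling, Markov chain Monte Carlo, regenerative simulation, standard errors.

## 1 Introduction

Suppose that we can run Markov chains for densities $\pi_1,\dots,\pi_k$, $k\ge2$, and want to learn about another density $\pi$ without running a chain for it. All densities are taken with respect to a measure $\mu$ on a space $\mathsf X$. We have $\pi_l=\nu_l/m_l$ and $\pi=\nu/m$, where the functions are known and the constants are not. We write $\pi g$ for $\int g\pi\,d\mu$. The targets are $m/m_1$ and $\eta=\pi f$, where $\pi|f|<\infty$. In Bayesian sensitivity analysis these are a Bayes factor and a posterior expectation. To make them identifiable, we assume that $\nu=0$ wherever all the $\nu_l$ vanish, and that the graph joining $l$ to $s$ when $\mu(\nu_l\nu_s>0)>0$ is connected.

The standard procedure has two stages (Buta and Doss, 2011). Chains $1,\dots,k$ are used to estimate $d_l=m_l/m_1$. Chains $k+1,\dots,2k$, with invariant densities $\pi_{k+l}=\pi_l$, are then reweighted. Let $\hat\pi_jg$ denote the average of $g$ along chain $j$. For $\zeta=(\zeta_2,\dots,\zeta_k)$, with $\zeta_1=0$, put

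$$
p_l(x;\zeta)=\frac{A_le^{-\zeta_l}\nu_l(x)}{\sum_sA_se^{-\zeta_s}\nu_s(x)},\qquad
w_l(x;\zeta)=\frac{a_l(\zeta)\nu(x)}{\sum_sa_s(\zeta)e^{-\zeta_s}\nu_s(x)}. \tag{1.1}
$$

Here $A$ is a fixed probability vector with positive entries, and the $a_l$ are positive and twice continuously differentiable. The estimators of $\zeta^*=(\log d_2,\dots,\log d_k)$, $m/m_1$ and $\eta$ are

$$
\hat\zeta=\operatorname*{argmax}_\zeta\sum_{l=1}^kA_l\hat\pi_l\log p_l(\cdot;\zeta),\qquad
\hat u=\sum_{l=1}^k\hat\pi_{k+l}w_l(\cdot;\hat\zeta),\qquad
\hat\eta=\frac1{\hat u}\sum_{l=1}^k\hat\pi_{k+l}\big[fw_l(\cdot;\hat\zeta)\big]. \tag{1.2}
$$

The first is the reverse logistic regression estimator of Geyer (1994), in the weighted form of Doss and Tan (2014).

Tan, Doss and Hobert (2015), hereafter TDH, call such a procedure honest when it comes with a valid asymptotic standard error. Their Theorem 2 gives a central limit theorem (CLT) for $\hat u$ and $\hat\eta$, with strongly consistent regenerative variance estimators. It assumes $a_l(\zeta)=e^{\zeta_l}$, geometric ergodicity and moments of order $2+\epsilon$. Roy, Tan and Flegal (2018) treat general constant weights and polynomially ergodic chains, and estimate the variance by batch means under moments of order $4+\epsilon$. Roy and Evangelou (2024) supply spectral variance estimators. In all this work the $2k$ chains are independent. Li et al. (2023) allow jointly sampled chains in the one-stage version of (1.2), but take a joint CLT for the ergodic averages as a hypothesis.

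Dependence between the chains can be very useful. Antithetic coupling can reduce variance substantially (Frigessi et al., 2000; Craiu and Meng, 2005), and reusing Stage 1 draws in Stage 2 saves simulation time. The difficulty is that good behavior of each chain does not pass to the joint process. The regenerative method for common random numbers (Heidelberger and Iglehart, 1979) uses regenerations of the joint process, and Glynn (1985) showed that on a general state space there may be none, even if each chain regenerates.

We show that joint regenerations are not needed. Suppose that each chain satisfies a minorization condition and that the coupling is nonanticipating, in the sense of (2.2) below. To estimate the covariance between two chains, we multiply each tour sum of one by the tour sums of the other that overlap it in time. This leads to a version of the theorem of TDH with two changes.

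- Independence is replaced by a law of large numbers for pairs of chains, with no rate and no joint irreducibility. Even this can be dropped if the confidence interval is modified.
- Geometric ergodicity and the moments of order $2+\epsilon$ are replaced by finite variance of certain centered tour sums. For independent chains of comparable lengths, this is necessary and sufficient for (1.2) to be root-$n$ consistent. Under this minimal condition the variance estimator converges in probability. Almost sure convergence is proved under a stronger condition, which the assumptions of TDH imply.

Several ingredients come from earlier work. Summing products over overlapping intervals is the device of Hayashi and Yoshida (2005) for asynchronously observed diffusions. Hayashi and Kusuoka (2008) proved its consistency for continuous semimartingales observed at stopping times with vanishing mesh. Our contribution here is to show that it applies to regeneration tours, and that it converges almost surely under second moments alone. The martingale attached to Poisson's equation is classical (Meyn and Tweedie, 1993, Chapter 17). For a single regenerative process, the role of the centered tour variance was established by Glynn and Iglehart (1993) and Glynn and Whitt (2002).

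Section 2 develops the variance estimator and states the limit theorems. Section 3 uses Gaussian autoregressions to show what coupling can gain and what can go wrong. Section 4 discusses limitations, and the Appendix contains the proofs.

## 2 A Central Limit Theorem for Ratio Estimators Based on Coupled Chains

For $j=1,\dots,2k$, let $K_j$ be a Harris ergodic transition function with invariant density $\pi_j$. We assume that

$$
K_j(x,\cdot)\ge s_j(x)Q_j(\cdot)\qquad\text{for all }x, \tag{2.1}
$$

where $s_j\colon\mathsf X\to[0,1]$, $\pi_js_j>0$, and $Q_j$ is a probability measure. Chain $j$ has states $X_i^{(j)}$ and regeneration indicators $\delta_i^{(j)}\in\{0,1\}$, and starts from $X_0^{(j)}\sim Q_j$.

We call the coupling *nonanticipating* if there is a filtration $(\mathcal F_i)$, to which all the $X_i^{(j)}$ and $\delta_{i-1}^{(j)}$ are adapted, such that for every $i$ and $j$,

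$$
P\big(X_{i+1}^{(j)}\in\cdot\mid\mathcal F_i\big)=K_j(X_i^{(j)},\cdot),\qquad
P\big(X_{i+1}^{(j)}\in\cdot\,,\ \delta_i^{(j)}=1\mid\mathcal F_i\big)=s_j(X_i^{(j)})Q_j(\cdot). \tag{2.2}
$$

Thus, given the past of all the chains, each chain makes its usual move. The joint law of the moves is unrestricted and may depend on the whole past. The second identity follows from the first if the indicators are drawn after each move, with fresh random numbers, by the method of Mykland et al. (1995). Independent chains, common random numbers and antithetic variates are all covered. So is the reuse of Stage 1 draws, for which chain $k+l$ equals chain $l$. The assumptions made so far, including those of Section 1, are the *standing assumptions*.

Let $\tau_0^{(j)}=0$ and $\tau_t^{(j)}=\min\{i>\tau_{t-1}^{(j)}:\delta_{i-1}^{(j)}=1\}$, and define the tour lengths and tour sums

$$
T_t^{(j)}=\tau_t^{(j)}-\tau_{t-1}^{(j)},\qquad S_t^{(j)}(g)=\sum_{i=\tau_{t-1}^{(j)}}^{\tau_t^{(j)}-1}g(X_i^{(j)}).
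$$

The tours of any one chain are iid, and Kac's theorem gives $ES_1^{(j)}(g)=\pi_jg\cdot ET_1^{(j)}$, with $ET_1^{(j)}<\infty$. We use $R_j$ tours of chain $j$, so that $\hat\pi_j$ averages over $n_j=\tau_{R_j}^{(j)}$ states. Unless stated otherwise, the $R_j$ are nonrandom functions of an index $R\to\infty$, and

$$
R/R_j\to\beta_j\in[0,\infty),\qquad j=1,\dots,2k. \tag{2.3}
$$

### 2.1 Covariances from Overlapping Tours

Tour $t$ of chain $j$ occupies the closed interval $[\tau_{t-1}^{(j)},\tau_t^{(j)}]$. Both endpoints are included because the move that ends one tour also starts the next. For $j\ne j'$, let $I_{tt'}$ indicate that tour $t$ of chain $j$ and tour $t'$ of chain $j'$ occupy intersecting intervals. For $j=j'$, let $I_{tt'}=1\{t=t'\}$. Define

$$
\Lambda_{jj'}(g,g')=\sum_{t=1}^{R_j}\sum_{t'=1}^{R_{j'}}I_{tt'}\,S_t^{(j)}(g)\,S_{t'}^{(j')}(g'). \tag{2.4}
$$

This sum has at most $2(R_j+R_{j'})$ nonzero terms.

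To see what it estimates, suppose that $\pi_jg=0$, and put

$$
h(x)=E\big[S_1^{(j)}(g)\mid X_0^{(j)}=x\big],\qquad D_i=g(X_{i-1}^{(j)})+h(X_i^{(j)})-h(X_{i-1}^{(j)}). \tag{2.5}
$$

The $D_i$ have the same partial sums as $g$, apart from boundary terms. They are built from chain $j$ alone, but by (2.2) they are martingale differences for the common filtration. Define $D_i'$ in the same way from chain $j'$ and $g'$.

**Theorem 1** *Under the standing assumptions, let $\pi_jg=\pi_{j'}g'=0$, and suppose that $S_1^{(j)}(g)$ and $S_1^{(j')}(g')$ have finite variance. Then, almost surely, as $n=n_j\wedge n_{j'}\to\infty$ in any manner,*

$$
\Lambda_{jj'}(g,g')=\sum_{i=1}^nD_iD_i'+o(n).
$$

The tour lengths may have infinite variance, and $n^{-1}\sum_{i\le n}D_iD_i'$ need not converge.

### 2.2 The Case Where the Coupling Obeys a Law of Large Numbers

We treat the two targets together. Let $(\psi,\hat\psi,\phi)$ stand for either $(m/m_1,\hat u,1)$ or $(\eta,\hat\eta,(f-\eta)m_1/m)$. When the argument $\zeta$ is omitted it equals $\zeta^*$. Put $p=(p_2,\dots,p_k)^\top$ and

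$$
B=\sum_{l=1}^kA_l\pi_l\big[\operatorname{diag}(p)-pp^\top\big],\qquad c=\sum_{l=1}^k\pi_l(\phi\nabla_\zeta w_l).
$$

To first order, $\hat\psi-\psi$ equals $\sum_j\hat\pi_jg_j$, where

$$
g_l=A_lc^\top B^{-1}(p-\pi_lp),\qquad g_{k+l}=\phi w_l-\pi_l(\phi w_l),\qquad l=1,\dots,k. \tag{2.6}
$$

Let $\hat g_j$ be the plug-in version of $g_j$. It uses $\hat\zeta,\hat u,\hat\eta$ for $\zeta^*,m/m_1,\eta$. It also replaces $\pi_l$ by $\hat\pi_l$ in $B$ and $\pi_lp$, and by $\hat\pi_{k+l}$ in $c$ and $\pi_l(\phi w_l)$. Our variance estimator is

$$
\hat\sigma^2=\max\Big\{0,\ R\sum_{j,j'=1}^{2k}\frac{\Lambda_{jj'}(\hat g_j,\hat g_{j'})}{n_jn_{j'}}\Big\}. \tag{2.7}
$$

All the estimators are almost surely well defined for long enough runs, and we set them to zero when they are not.

For $l=1,\dots,k$, let

$$
b_l=p-\pi_lp,\qquad b_{k+l}=\big(w_l-\pi_lw_l,\ fw_l-\pi_l(fw_l)\big)^\top,\qquad F_l=1,\qquad F_{k+l}=1+(1+|f|)w_l.
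$$

We consider three conditions.

- **(M)** $E|S_1^{(j)}(b_j)|^2<\infty$ for every $j$.
- **(M+)** $E\big[S_1^{(j)}(F_j)^2\big]<\infty$ for every $j$.
- **(L)** For all $j,j'$ and all bounded measurable $\varphi,\varphi'$ on $\mathsf X^2$, the averages $n^{-1}\sum_{i=1}^n\varphi(X_{i-1}^{(j)},X_i^{(j)})\,\varphi'(X_{i-1}^{(j')},X_i^{(j')})$ converge almost surely. The limits may be random.

The first two do not involve the coupling, and (M+) implies (M). Let $D_i^{(j)}$ be given by (2.5) with $g=g_j$, and write

$$
\Gamma_{jj'}(n)=\frac1n\sum_{i=1}^nD_i^{(j)}D_i^{(j')},\qquad\lambda_j=\beta_j/ET_1^{(j)}.
$$

The following is our main result.

**Theorem 2** *Suppose that the standing assumptions and* (2.3) *hold.*

1. *If* (M) *holds, then $(\hat\zeta-\zeta^*,\ \hat u-m/m_1,\ \hat\eta-\eta)=O_p(R^{-1/2})$. Conversely, if the chains are independent, every $\beta_j$ is positive, and this vector is $O_p(R^{-1/2})$, then* (M) *holds.*

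2. *If* (M) *and* (L) *hold, then $\Gamma_{jj'}(n)$ has an almost sure limit $\Gamma_{jj'}$, and*
$$
\hat\sigma^2\to\sigma^2:=\sum_{j,j'}\min(\lambda_j,\lambda_{j'})\,\Gamma_{jj'}
$$
*in probability. The convergence is almost sure under* (M+). *If $\sigma$ is nonrandom, then $R^{1/2}(\hat\psi-\psi)\xrightarrow{d}\mathcal N(0,\sigma^2)$. If $\sigma>0$ almost surely, whether or not it is random, then*
$$
R^{1/2}(\hat\psi-\psi)/\hat\sigma\xrightarrow{d}\mathcal N(0,1).
$$

**Remark 1** For a regenerative sequence with finite mean tour length, the ordinary root-$n$ CLT holds if and only if the centered tour sum has finite variance (Glynn and Whitt, 2002; see also Bednorz et al., 2008). So (M) says that each chain, by itself, obeys a CLT for the coordinates of $b_j$. In particular, (M) holds under the polynomial ergodicity and moment conditions of the CLT of Roy et al. (2018). For reversible geometrically ergodic chains it holds as soon as $\pi_j|b_j|^2<\infty$ (Roberts and Rosenthal, 1997).

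**Corollary 1** *Under the standing assumptions and* (2.3), *suppose that the chains are geometrically ergodic, that $\pi_jF_j^{2+\epsilon}<\infty$ for some $\epsilon>0$ and all $j$, and that* (L) *holds. Then part 2 of Theorem 2 holds, with almost sure convergence of $\hat\sigma^2$. This remains true if $A$ is a nonrandom function of $R$ with a positive limit, the limit being used in* (2.6). *If the chains are independent, then*

$$
\sigma^2=\sum_j\beta_j\,E\big[S_1^{(j)}(g_j)^2\big]\big/\big(ET_1^{(j)}\big)^2,
$$

*and the terms with $j\ne j'$ may be dropped from* (2.7).

With $a_l(\zeta)=e^{\zeta_l}$ and $R=R_{k+1}$, the independent case is Theorem 2 of TDH. The next result gives ways of checking (L).

**Proposition 1** *Under the standing assumptions,* (L) *holds if every pair of chains $X,X'$ satisfies one of the following.*

1. *The two chains are independent or identical.*
2. *The pair is a time-homogeneous Markov chain that is positive Harris or has a finite state space.*
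3. *$\mathsf X$ is a separable metric space with its Borel $\sigma$-field, and there is a stationary sequence $(\tilde X_i,\tilde X_i')$ such that $\operatorname{dist}(X_i,\tilde X_i)+\operatorname{dist}(X_i',\tilde X_i')\to0$ almost surely.*

For chains driven by one iid stream of random numbers, the third condition can be checked one chain at a time. It is enough that each chain approach a stationary solution that is a function of the stream. This is the standard conclusion for updates that contract on average (Diaconis and Freedman, 1999).

### 2.3 The Case Where the Long-Run Behavior of the Coupling Is Unknown

If the coupling is revised as the simulation proceeds, (L) may fail, and so may the usual interval (see Proposition 2). We give two remedies.

The first compares $\hat\sigma$ with an early estimate and widens the interval when they disagree. Fix $c_0>0$. Compute $\hat\sigma$ with $R$ replaced by $R^{1/2}$, using only the first $\lceil\min(R_jR^{-1/2},R^{3/4})\rceil$ tours of chain $j$. Let $\hat\sigma_0$ be the larger of this value and $c_0$. For positive constants $z,\epsilon,L$, form the interval

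$$
\hat\psi\ \pm\ R^{-1/2}\hat\sigma_0\Big(z+\epsilon+L\big|\hat\sigma^2/\hat\sigma_0^2-1\big|\Big). \tag{2.8}
$$

The second keeps the usual interval and stops when the accumulated variance reaches a preset level, as Lai and Siegmund (1983) did for autoregressions. Let $\hat\psi_n$ and $\hat\sigma_n$ be computed from all tours completed by time $n$, with $R=n$. Put $N=\min\{n:n\hat\sigma_n^2\ge H\}$.

**Theorem 3** *Suppose that the standing assumptions hold. Condition* (L) *is not assumed.*

1. *Under* (M) *and* (2.3), *the probability that* (2.8) *misses $\psi$ has limit superior at most*
$$
P\big(|\mathcal N(0,1)|>z\big)+4e^{-2\epsilon L}.
$$
*If* (L) *does hold and $\sigma\ge c_0$ almost surely, the half-width is $(z+\epsilon+o_p(1))R^{-1/2}\hat\sigma$.*

2. *Under* (M+), *if $\liminf_n\hat\sigma_n>0$ almost surely, then $N^{1/2}(\hat\psi_N-\psi)/\hat\sigma_N\xrightarrow{d}\mathcal N(0,1)$ as $H\to\infty$.*

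Take $z$ slightly above the normal quantile, $\epsilon$ small and $L$ large. Then (2.8) has at least the nominal asymptotic coverage for every nonanticipating coupling. When (L) holds and $\sigma\ge c_0$, its relative excess length over the usual interval is asymptotically as small as we wish.

## 3 Illustration on Gaussian Autoregressions

Let $\nu(x)=e^{-x^2/2}$ and $\nu_l(x)=e^{\theta_lx}\nu(x)$, where $\theta_1=-\theta$ and $\theta_2=\theta>0$. Then $\pi_l=\mathcal N(\theta_l,1)$. We estimate $m/m_1$, taking $f=0$, $A=(1/2,1/2)$ and $a_l(\zeta)=e^{\zeta_l}$. For fixed $\rho\in(0,1)$, let

$$
X_i^{(l)}=\theta_l+\rho\big(X_{i-1}^{(l)}-\theta_l\big)+(1-\rho^2)^{1/2}e_i^{(l)},\qquad l=1,2.
$$

The noise pairs are iid standard bivariate normal with correlation $r$, and the starting points are independent. Stage 2 reuses these chains. We use mirror-image minorizations and $R_j=R$, so the $\lambda_j$ have a common value $\lambda$, and $\sigma^2/\lambda$ is the asymptotic variance per iteration.

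When $r=-1$ we have $X_i^{(1)}+X_i^{(2)}=\rho^i(X_0^{(1)}+X_0^{(2)})$. The absolute value of this sum is strictly decreasing, so the joint process cannot be cut into iid tours. Nevertheless, Corollary 1 applies for every $r$, by part 3 of Proposition 1.

Here $p_2=(1+\tanh\theta x)/2$ and $w_l=1/(2\cosh\theta x)$. As $\theta\to0$, we have $c=1/2+O(\theta^2)$ and $B=1/4+O(\theta^2)$. Hence, in $L^2(\pi_l)$,

$$
g_l=\tfrac{\theta}{2}(x-\theta_l)+O(\theta^2),\qquad g_{2+l}=O(\theta^2).
$$

For $g=x-\theta_l$, Poisson's equation gives $D_i=\{(1+\rho)/(1-\rho)\}^{1/2}e_i^{(l)}$. For any centered $g\in L^2(\pi_l)$, the asymptotic variance lies between $\pi_lg^2$ and $\pi_lg^2(1+\rho)/(1-\rho)$. The triangle inequality now yields

$$
\frac{\sigma}{\lambda^{1/2}}=\theta\Big(\frac{1+r}{2}\cdot\frac{1+\rho}{1-\rho}\Big)^{1/2}+O(\theta^2).
$$

So antithetic noise reduces the variance per iteration from order $\theta^2$ to $O(\theta^4)$. This variance is still positive: in the stationary limit the Stage 1 terms cancel and the Stage 2 terms coincide, giving $\sigma^2/\lambda=4\Gamma_{33}>0$. The interval based on (2.7) therefore has the correct limiting coverage.

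Common noise, $r=1$, doubles the variance as $\theta\to0$ but leaves the diagonal terms $\Gamma_{jj}$ unchanged. A nominal 95% interval that ignores the dependence then has limiting coverage close to 83%.

The same densities show that (L) cannot simply be deleted from Theorem 2.

**Proposition 2** *For these densities and any $z,\epsilon>0$, there are chains satisfying the standing assumptions and* (M+), *and run lengths satisfying* (2.3), *with the following property. Along a sequence of values of $R$, we have $1/\hat\sigma=O_p(1)$, and the coverage of $\hat u\pm zR^{-1/2}\hat\sigma$ has a limit smaller than $\epsilon$.*

## 4 Discussion

A user who has checked the hypotheses of TDH for each chain needs no further drift or minorization analysis in order to couple the chains. Theorem 2 applies once (L) is verified, and (2.8) is available when it cannot be. The list of overlapping tours does not depend on $\pi$ or $f$, so in a sensitivity analysis it is computed only once.

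The method has limitations. It requires the regenerations of each chain to be identified, which batch means and spectral methods do not. The number of chains is fixed. Condition (2.2) excludes schemes such as parallel tempering, in which the interaction changes the moves of the individual chains. Under (M) alone, we have proved consistency of $\hat\sigma^2$ only in probability. Finally, we have not addressed the choice of coupling, and Section 3 shows that a poor choice can increase the variance.

## Appendix

The letter $C$ denotes a finite constant, which in almost sure statements may depend on the sample path. We use the following fact. If the tails of $Y_1,Y_2,\ldots\ge0$ are bounded by a fixed multiple of the tail of one integrable variable, then

$$
\sum_tY_t^2/t^2<\infty\quad\text{a.s.} \tag{A.1}
$$

Indeed, $\sum_t\min(1,y^2/t^2)\le2y$, so $\sum_t\min(1,Y_t^2/t^2)$ has finite mean.

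**Tours as Martingales.** Fix a chain and a function $g$ as in Theorem 1, and drop the chain index. Write $S_t=S_t(g)$ and $Z_{t,i}=E(S_t\mid\mathcal F_i)$. Since $ES_t(|g|)<\infty$ for all $t$, each $h(X_i)$ is almost surely well defined. By (2.2), given $\mathcal F_i$ the chain and its indicators evolve as they would from the starting point $X_i$. As $Qh=ES_1=0$, it follows that

$$
Z_{t,i}=\begin{cases}0,&i<\tau_{t-1},\\ \sum_{\ell=\tau_{t-1}}^{i-1}g(X_\ell)+h(X_i),&\tau_{t-1}\le i<\tau_t,\\ S_t,&i\ge\tau_t.\end{cases}
$$

Only $t\le i+1$ can contribute at time $i$. Hence

$$
M_i=\sum_tZ_{t,i}=\sum_{\ell<i}g(X_\ell)+h(X_i)
$$

is a square-integrable martingale with differences $D_i$.

If $\tau_{t-1}<i\le\tau_t$, then only $Z_{t,\cdot}$ and $Z_{t+1,\cdot}$ change at step $i$. Their increments are, respectively,

$$
D_i^-=g(X_{i-1})-h(X_{i-1})+(1-\delta_{i-1})h(X_i),\qquad D_i^+=\delta_{i-1}h(X_i).
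$$

This value of $t$ is $\mathcal F_{i-1}$-measurable, so both are martingale differences. They are conditionally orthogonal because $Qh=0$. Their conditional variances therefore add up to $v(X_{i-1})$, where $v(x)=E(D_1^2\mid X_0=x)$. Moreover,

$$
\pi v\cdot ET_1=E\sum_{i=1}^{\tau_1}\big[(D_i^-)^2+(D_i^+)^2\big]=(ES_1^2-Qh^2)+Qh^2=ES_1^2. \tag{A.2}
$$

Here and through Lemma 2, $\pi$ is the invariant density of the chain in question.

Integrating (2.1) gives $Q\le\pi/\pi s$, so the law of the chain is at most a constant times its stationary law. Together with (A.1) and the ergodic theorem, this gives

$$
\sup_iED_i^2<\infty,\qquad E\max_{i\le n}D_i^2=o(n), \tag{A.3}
$$

$$
\frac1n\sum_{i\le n}D_i^2\to\pi v\quad\text{and}\quad\sum_i\frac{D_i^4+(D_i^+)^4}{i^2}<\infty\quad\text{a.s.} \tag{A.4}
$$

Now fix a second chain, possibly the same one, and mark its quantities with primes. Let $\kappa_0=0$, and let $\kappa_r$ be the first time by which both chains have regenerated after $\kappa_{r-1}$. These stopping times are the refresh times of Barndorff-Nielsen et al. (2011). Each of the *windows* $J_0=\{0\}$ and $J_r=(\kappa_{r-1},\kappa_r]$ contains a regeneration time of both chains. For $r\ge1$, put

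$$
\omega_r=\max_{i\in J_r}|M_i-M_{\kappa_{r-1}}|+\max_{i\in J_r}|D_i^+|.
$$

Set $\omega_0=|h(X_0)|$, $\omega_r=0$ for $r<0$, and $\Omega_r=\omega_{r-2}+\dots+\omega_{r+2}$. If tours $t_1,\dots,t_2$ lie in $J_{r-2}\cup\dots\cup J_{r+2}$, then

$$
\Big|\sum_{t=t_1}^{t_2}Z_{t,i}\Big|\le2\Omega_r\qquad\text{for every }i. \tag{A.5}
$$

This is because the sum, if not zero, is an increment of $M$ within these windows, corrected by at most two values of $h$ at regeneration times. Taking $i$ large gives the same bound for $\sum_{t=t_1}^{t_2}S_t$.

**Lemma 1** *Let $F\ge0$ be $\pi$-integrable, and put $F[r]=\sum_{t:\tau_t\in J_r}S_t(F)$.*

1. *Almost surely, $\kappa_r/\kappa_{r-1}\to1$ and $\sum_{r\ge1}F[r]^2/\kappa_r^2<\infty$.*
2. *If $T_1$, $T_1'$ and $S_1(F)$ are square integrable, then $\sum_{\kappa_r\le n}F[r]^2=O(n)$ almost surely.*
3. *We have $E\sum_{\kappa_r\le n}\omega_r^2=O(n)$, and $\sum_{r\ge1}\omega_r^4/\kappa_r^2<\infty$ almost surely.*

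*Proof.* For $r\ge1$, one of the two chains has a tour that covers $J_r$ and ends at $\kappa_r$. Its index is at most $\kappa_r$, and different windows give different tours. By (A.1),

$$
\sum_{r\ge1}|J_r|^2/\kappa_r^2\le\sum_t(T_t^2+T_t'^2)/t^2<\infty.
$$

In particular, $\kappa_r/\kappa_{r-1}\to1$.

Let $\alpha=1+ES_1(F)$. Cut the sequence $S_1(F),S_2(F),\dots$ into runs, ending a run as soon as its average is at most $\alpha$. The run lengths $N_q$ are iid ladder epochs of the random walk with steps $\alpha-S_t(F)$. For a walk with positive drift, a ladder epoch has a finite moment of a given order, at least one, whenever the negative part of the step does (Gut, 2009, Theorem 3.3.1). So $EN_1<\infty$, and $EN_1^2<\infty$ in the setting of part 2.

At most $|J_r|$ tours end in $J_r$. They consist of complete runs, with total at most $\alpha|J_r|$, and at most two fragments of runs. The fragments of run $q$ have nonnegative totals whose sum is at most $\alpha N_q$, and they belong to windows with $\kappa_r\ge q$. Therefore

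$$
\sum_{r\ge1}\frac{F[r]^2}{\kappa_r^2}\le3\alpha^2\Big(\sum_{r\ge1}\frac{|J_r|^2}{\kappa_r^2}+\sum_q\frac{N_q^2}{q^2}\Big),\qquad
\sum_{\kappa_r\le n}F[r]^2\le3\alpha^2\sum_{t\le n}\big(T_t^2+T_t'^2+N_t^2\big).
$$

Parts 1 and 2 follow from (A.1) and the strong law.

For the first claim of part 3, apply Doob's inequality between the stopping times $\kappa_{r-1}\wedge n$ and $\kappa_r\wedge n$, sum over $r$, and use (A.3).

For the second, put $V_r=\sum_{i\in J_r}v(X_{i-1})$. Since $V_r\le v[r]+v[r+1]$, part 1 gives

$$
\sum_{r\ge1}V_r^2/\kappa_r^2<\infty\quad\text{a.s.} \tag{A.6}
$$

We use Theorem 21.1 of Burkholder (1973). Let $\Phi$ be continuous and nondecreasing, with $\Phi(0)=0$ and $\Phi(2x)\le C\Phi(x)$. For a martingale started at zero, the theorem bounds the expectation of $\Phi$ of its maximum modulus by $C\{E\Phi(V^{1/2})+E\Phi(D^*)\}$. Here $V$ is the sum of the conditional variances and $D^*$ is the largest absolute difference.

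Take $\Phi(x)=\min(x^4,1)$. For $r\ge2$, apply the inequality conditionally on $\mathcal F_{\kappa_{r-1}}$ to the differences $\kappa_{r-1}^{-1/2}D_i1\{i\in J_r\}$. This gives $E(Y_r\mid\mathcal F_{\kappa_{r-1}})\le CE(\tilde Y_r\mid\mathcal F_{\kappa_{r-1}})$, where

$$
Y_r=\Phi\Big(\kappa_{r-1}^{-1/2}\max_{i\in J_r}|M_i-M_{\kappa_{r-1}}|\Big),\qquad
\tilde Y_r=\Phi\big((V_r/\kappa_{r-1})^{1/2}\big)+\Phi\Big(\kappa_{r-1}^{-1/2}\max_{i\in J_r}|D_i|\Big).
$$

By (A.4) and (A.6), $\sum\tilde Y_r<\infty$ almost surely. A uniformly bounded nonnegative adapted sequence is almost surely summable if and only if its conditional means are (Hall and Heyde, 1980, Corollary 2.3). Using this once in each direction gives $\sum Y_r<\infty$. With (A.4) for the terms $D_i^+$, this proves the claim. □

**Proof of Theorem 1** If $j=j'$ and $g=g'$, the result follows from the strong law, (A.2) and (A.4). Polarization covers $g\ne g'$. So let $j\ne j'$, and define

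$$
U_i=\sum_{t,t'}I_{tt'}Z_{t,i}Z'_{t',i},
$$

where the sum runs over all tours. We expand $U_i-U_{i-1}$ by the product rule.

Two tours whose martingales both change at step $i$ contain the point $i$, so they overlap. The products of increments therefore add up to $D_iD_i'$.

Next consider the terms in which only the unprimed martingale is incremented. Let $t$ satisfy $\tau_{t-1}<i\le\tau_t$. Only tours with $\tau'_{t'-1}<i$ can have $Z'_{t',i-1}\ne0$. For these, $I_{tt'}=1\{\tau'_{t'}\ge\tau_{t-1}\}$. If $D_i^+\ne0$, then $\tau_t=i$ and $I_{t+1,t'}=1\{\tau'_{t'}\ge i\}$. These terms thus add up to

$$
\Delta_i=D_i^-G_i^-+D_i^+G_i^+,\qquad
G_i^-=\sum_{t':\,\tau'_{t'}\ge\tau_{t-1}}Z'_{t',i-1},\qquad
G_i^+=\sum_{t':\,\tau'_{t'}\ge i}Z'_{t',i-1}.
$$

Both $G_i^\pm$ are square integrable and $\mathcal F_{i-1}$-measurable, so $\Delta_i$ is a martingale difference. With $\Delta_i'$ defined symmetrically,

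$$
U_n=U_0+\sum_{i\le n}D_iD_i'+\sum_{i\le n}(\Delta_i+\Delta_i').
$$

For $i\in J_r$, (A.5) gives $|G_i^\pm|\le2\Omega_r'$. By (A.6) and Lemma 1,

$$
\sum_i\frac{E(\Delta_i^2\mid\mathcal F_{i-1})}{i^2}\le C\sum_{r\ge1}\frac{V_r\Omega_r'^2}{\kappa_r^2}
\le C\Big(\sum_{r\ge1}\frac{V_r^2}{\kappa_r^2}\Big)^{1/2}\Big(\sum_{r\ge1}\frac{\Omega_r'^4}{\kappa_r^2}\Big)^{1/2}<\infty\quad\text{a.s.}
$$

The martingale strong law (Hall and Heyde, 1980, Theorem 2.18) now gives $\sum_{i\le n}\Delta_i=o(n)$ almost surely, and likewise for $\Delta_i'$.

It remains to compare $U_n$ with $\Lambda_{jj'}(g,g')$ when $n=n_j\wedge n_{j'}\in J_r$. Pairs of tours that both end by time $n$ contribute equally to the two. In any other contributing pair, both tours start by time $n$ and at least one ends after $n$. Each chain has exactly one tour that starts by $n$ and ends after $n$, and the tours overlapping it are consecutive. The remaining terms can therefore be grouped into at most three products of sums of the form (A.5), two from $U_n$ and one from $\Lambda_{jj'}$. Their total is at most $12\Omega_r\Omega_r'$ in absolute value, which is $o(n)$ by Lemma 1. □

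The next lemma lets us substitute estimated functions into (2.4). Keep the pair of chains fixed. For any function $g$, let

$$
\|g\|_j^2=\sum_r\max\Big|\sum_{t=t_1}^{t_2}S_t^{(j)}(g)\Big|^2.
$$

The maximum is over strings of consecutive tours, among the first $R_j$, that all end in $J_r$, and is zero if there are none. This defines a seminorm, and $|g|\le F$ implies $\|g\|_j\le\|F\|_j$.

**Lemma 2** *For all $g,g'$ we have $|\Lambda_{jj'}(g,g')|\le3\|g\|_j\|g'\|_{j'}$. If $g$ is as in Theorem 1, then $\|g\|_j^2=O_p(R_j)$. If $F\ge0$ is $\pi_j$-integrable, then $\|F\|_j=o(R_j)$ almost surely. Under the conditions of part 2 of Lemma 1, $\|F\|_j^2=O(R_j)$ almost surely.*

*Proof.* For $j=j'$ the inequality follows from Cauchy–Schwarz. Otherwise, group the overlapping pairs by the windows $J_r,J_{r'}$ in which the two tours end. Necessarily $|r-r'|\le1$. If $r=r'$, one of the chains has only one tour ending in that window. If $r\ne r'$, only the first tour ending in the later window can take part. In both cases the group contributes one tour sum times a sum over consecutive tours. Cauchy–Schwarz, applied for each of the three values of $r-r'$, gives the inequality.

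Almost surely, for large $R_j$, every window contributing to the seminorm has $\kappa_{r+2}\le2R_jET_1^{(j)}$. The bound for $g$ follows from (A.5) and part 3 of Lemma 1. The first bound for $F$ follows from part 1 and Kronecker's lemma, and the second from part 2. □

We also need the standard time change of a martingale by its quadratic variation.

**Lemma 3** *For each $R$, let $y_1,y_2,\dots$ be martingale differences that vanish after a finite stopping time, and suppose that $E\max_iy_i^2\to0$. Then, on an enlarged probability space, there are processes $W_R$ converging weakly in $D[0,\infty)$ to standard Brownian motion, such that*

$$
\sup_n\Big|\sum_{i\le n}y_i-W_R\Big(\sum_{i\le n}y_i^2\Big)\Big|\xrightarrow{p}0.
$$

*Proof.* After the stopping time, continue the sequence with independent symmetric steps $\pm R^{-1/2}$, and call the result $\tilde y_i$. Let $i(x)=\min\{n:\sum_{i\le n}\tilde y_i^2>x\}$ and $W_R(x)=\sum_{i\le i(x)}\tilde y_i$. This is a martingale in $x$. Its initial value and jumps are bounded by $\max|\tilde y_i|$, which tends to zero in mean. Its quadratic variation at $x$ is within $\max\tilde y_i^2$ of $x$. These two properties imply convergence to Brownian motion (Ethier and Kurtz, 1986, Theorem 7.1.4). The displayed supremum is also at most $\max|\tilde y_i|$. □

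**Proof of Theorem 2** Steps 1–3 do not use (L), and Step 1 does not use (M).

*Step 1: Linearization.* From (1.1),

$$
\sum_lA_l\pi_lp_s=A_s,\qquad\sum_l\pi_l(x)w_l(x)=\nu(x)/m_1.
$$

In particular, every $F_j$ is $\pi_j$-integrable. Near $\zeta^*$, the first two derivatives of $p(x;\cdot)$ are bounded uniformly in $x$, and those of $w_l(x;\cdot)$ are bounded by $Cw_l(x)$. With $y_1=0$,

$$
y^\top\big[\operatorname{diag}(p)-pp^\top\big]y=\tfrac12\sum_{l,s}p_lp_s(y_l-y_s)^2,
$$

so connectedness makes $B$ positive definite.

The objective in (1.2) is concave. Its gradient at $\zeta^*$ is $\sum_lA_l\hat\pi_lb_l$, which tends to zero almost surely. Its Hessian is uniformly Lipschitz, and at $\zeta^*$ it tends to $-B$. So, almost surely, the maximizer eventually exists and is unique, and

$$
\hat\zeta-\zeta^*=\big(B^{-1}+o(1)\big)\sum_lA_l\hat\pi_lb_l. \tag{A.7}
$$

Put $\mathcal E=\sum_j|\hat\pi_jb_j|$, which tends to zero almost surely. Taylor's theorem gives

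$$
\sum_l\hat\pi_{k+l}\big[\phi w_l(\cdot;\hat\zeta)\big]-\sum_l\pi_l(\phi w_l)=\sum_l\hat\pi_{k+l}g_{k+l}+(c+o(1))^\top(\hat\zeta-\zeta^*).
$$

The left side is $\hat u-m/m_1$ for the first target and $(\hat um_1/m)(\hat\eta-\eta)$ for the second. In both cases,

$$
\hat\psi-\psi=\sum_j\hat\pi_jg_j+o(\mathcal E)\quad\text{a.s.} \tag{A.8}
$$

We can write $g_j=\gamma_j^\top b_j$ and $\hat g_j=\hat\gamma_j^\top\hat b_j$, where $\gamma_j$ is a constant vector and hats denote plug-in versions. The derivative bounds and (A.7) give, almost surely for large $R$,

$$
\hat\gamma_j\to\gamma_j,\qquad|\hat b_j-b_j|\le C\mathcal EF_j. \tag{A.9}
$$

*Step 2: The variance estimator.* Assume (M). Chebyshev's inequality, applied to the iid tours of each chain, gives $\mathcal E=O_p(R^{-1/2})$. With (A.7) and (A.8), this proves the first assertion of part 1.

By Lemma 2 and (A.9), $R^{1/2}\|g_j\|_j/n_j=O_p(1)$ and

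$$
\frac{R^{1/2}\|\hat g_j-g_j\|_j}{n_j}\le o(1)\,O_p(1)+CR^{1/2}\mathcal E\,\frac{\|F_j\|_j}{n_j}=o_p(1).
$$

Under (M+), all tour lengths are square integrable, $|g_j|\le CF_j$, and $|\hat g_j-g_j|\le o(1)F_j$. By Lemma 2, the two normalized seminorms are then $O(1)$ and $o(1)$ almost surely. Bilinearity, Lemma 2 and Theorem 1 now give

$$
\frac{R\,\Lambda_{jj'}(\hat g_j,\hat g_{j'})}{n_jn_{j'}}=\frac{R\,\Gamma_{jj'}(n_j\wedge n_{j'})}{n_j\vee n_{j'}}+o_p(1), \tag{A.10}
$$

and under (M+) the remainder tends to zero almost surely.

*Step 3: Brownian approximation.* Define the martingale differences

$$
\xi_i=R^{1/2}\sum_j\frac{D_i^{(j)}1\{i\le n_j\}}{R_jET_1^{(j)}}.
$$

The sum $\sum_{i\le n_j}D_i^{(j)}$ differs from $n_j\hat\pi_jg_j$ by two values of $h$, each at a state with law $Q_j$. Also $n_j/(R_jET_1^{(j)})\to1$, and $\Gamma_{jj'}(n)$ is almost surely bounded by (A.4). So (A.8) and (A.10) give

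$$
R^{1/2}(\hat\psi-\psi)=\sum_i\xi_i+o_p(1),\qquad\hat\sigma^2=\sum_i\xi_i^2+o_p(1)=O_p(1). \tag{A.11}
$$

For each chain, the variables $\sum_{\tau_{t-1}<i\le\tau_t}D_i^2$ are identically distributed and integrable. The maximum of $R_j$ of them therefore has mean $o(R_j)$, and hence $E\max_i\xi_i^2\to0$.

Let $n_0=o_p(R)$ be a stopping time, and let $\sigma_0>0$ be $\mathcal F_{n_0}$-measurable with $1/\sigma_0=O_p(1)$. We claim that there are processes $W_R$, converging weakly to Brownian motion, with

$$
R^{1/2}(\hat\psi-\psi)/\sigma_0=W_R(\hat\sigma^2/\sigma_0^2)+o_p(1). \tag{A.12}
$$

By (A.3), $E\xi_i^2\le C/R$. The inequalities of Doob and Markov then show that $\sum_{i\le n_0}\xi_i$ and $\sum_{i\le n_0}\xi_i^2$ are $o_p(1)$. We may replace $\sigma_0$ by its maximum with $R^{-1}+(E\max\xi_i^2)^{1/4}$, since this changes it with probability tending to zero. Lemma 3 then applies to $y_i=\xi_i1\{i>n_0\}/\sigma_0$. Since $W_R$ is asymptotically equicontinuous on bounded intervals, (A.11) gives (A.12).

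*Step 4: Part 2.* Each $D_i^{(j)}$ is a fixed function of $(X_{i-1}^{(j)},X_i^{(j)})$, square integrable under the stationary law of chain $j$. Approximate this function in $L^2$ by bounded ones. By the ergodic theorem for chain $j$ alone, the average squared error along the path converges to the squared $L^2$ error. Cauchy–Schwarz and (L) then show that $\Gamma_{jj'}(n)$ converges almost surely.

Since $R/(n_j\vee n_{j'})\to\min(\lambda_j,\lambda_{j'})$, (A.10) gives the convergence of $\hat\sigma^2$. If $\sigma$ is nonrandom, apply (A.12) with $n_0=0$ and $\sigma_0=1$. If $\sigma>0$ almost surely, take

$$
n_0=\lceil R^{1/2}\rceil,\qquad\sigma_0^2=R^{-1}+\Big|\sum_{j,j'}\min(\lambda_j,\lambda_{j'})\Gamma_{jj'}(n_0)\Big|.
$$

Then $\sigma_0\to\sigma$ almost surely, so $\hat\sigma/\sigma_0\to1$ in probability, and (A.12) gives the studentized CLT.

*Step 5: Necessity.* Assume the hypotheses of the converse in part 1. By (A.7), $\sum_lA_l\hat\pi_lb_l=O_p(R^{-1/2})$. The vector $\sum_l\hat\pi_{k+l}b_{k+l}$ differs from $(\hat u,\hat u\hat\eta)^\top-(m/m_1)(1,\eta)^\top$ by $O(|\hat\zeta-\zeta^*|)$, so it too is $O_p(R^{-1/2})$.

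Fix $j$ and a coordinate $g$ of $b_j$. Conditioning on the other chains gives constants $x_R$ such that, for large $R$,

$$
P\big(|\hat\pi_jg-x_R|\le CR^{-1/2}\big)\ge0.9.
$$

Since $\hat\pi_jg\to0$, we have $x_R\to0$. Put $Y_t=S_t(g)-x_RT_t$. As $R_j=O(R)$ and $n_j/R_j$ converges, there is a constant $C_1$ with $P(|\sum_{t\le R_j}Y_t|\le C_1R_j^{1/2})\ge0.8$ for large $R$.

Let $\chi$ be the characteristic function of $Y_1$, and let $y=1/(2C_1R_j^{1/2})$. Then $|\chi(y)|^{R_j}\ge0.8\cos(1/2)-0.2>1/2$, so

$$
R_jE\big[1-\cos\{y(Y_1-Y_2)\}\big]=R_j\big(1-|\chi(y)|^2\big)\le2\log2.
$$

Fatou's lemma gives $E\{S_1(g)-S_2(g)\}^2\le16C_1^2\log2$. Thus $S_1(g)$ has finite variance, and (M) holds. □

**Proof of Corollary 1** For a geometrically ergodic chain satisfying (2.1), a function with a finite moment of order $2+\epsilon$ has square-integrable tour sums (Hobert et al., 2002). This gives (M+).

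If $A$ varies, define $b_l$ from its limit. The gradient in (A.7) acquires an extra term $\sum_l\hat\pi_l\tilde b_l$, where $\tilde b_l$ is nonrandom, $\pi_l\tilde b_l=0$, and $\sup|\tilde b_l|\to0$. This term tends to zero on every path. It is also $o_p(R^{-1/2})$, because $E|S_1(\tilde b_l)|^2\le\sup|\tilde b_l|^2ET_1^2$. So (A.8) holds up to $o_p(R^{-1/2})$, and $|\hat g_j-g_j|\le o(1)F_j$ still holds almost surely. Under (M+), Steps 2–4 need nothing more.

The stationary versions of the chains are mixing, so the product of two independent ones is ergodic. For independent chains, therefore, $\Gamma_{jj'}=0$ when $j\ne j'$. The last assertions follow from (A.2), (A.4) and (A.10). □

**Proof of Proposition 1** In case 1, the law of the pair is absolutely continuous with respect to a stationary law, because $Q\le\pi/\pi s$. Birkhoff's theorem applies. Case 2 follows from the ergodic theorem for the pair, since a finite chain eventually enters a positive recurrent class.

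In case 3, Birkhoff's theorem for $(\tilde X_i,\tilde X_i')$ gives convergence when $\varphi$ and $\varphi'$ are bounded and Lipschitz. Such functions are dense in $L^2$ of any Borel probability measure on $\mathsf X^2$. The approximation argument of Step 4 extends the convergence to bounded measurable functions. □

**Proof of Theorem 3** *Part 1.* The estimate $\hat\sigma_0\ge c_0$ is known at a stopping time of order $R^{3/4}$. So (A.12) holds with $\sigma_0=\hat\sigma_0$, and $\hat\sigma^2/\hat\sigma_0^2=O_p(1)$. Let $W$ be Brownian motion and let $0<\epsilon'<\epsilon$. By the portmanteau theorem on bounded time intervals, the limit superior of the probability of missing $\psi$ is at most

$$
P\big(|W(x)|\ge z+\epsilon'+L|x-1|\ \text{for some }x\ge0\big).
$$

On this event, either $|W(1)|>z$, or one of the four processes $\pm\{W(1\pm x)-W(1)\}$ reaches the line $\epsilon'+Lx$. Each of them is a Brownian motion on its domain, and so reaches that line with probability at most $e^{-2\epsilon'L}$. Letting $\epsilon'\uparrow\epsilon$ gives the bound.

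The shortened runs satisfy (2.3) with the same $\beta_j$. Under (L), Theorem 2 therefore gives $\hat\sigma_0\to\max(\sigma,c_0)$ in probability, and the claim about the half-width follows.

*Part 2.* Under (M+), (A.8) and (A.10) hold path by path, so they apply to random numbers of tours. Here $n_j/n\to1$. Put $\bar D_i=\sum_jD_i^{(j)}$. By (A.4), Cauchy–Schwarz and (A.10),

$$
n\hat\sigma_n^2=\sum_{i\le n}\bar D_i^2+o(n),\qquad\bar D_n^2=o(n)\quad\text{a.s.}
$$

For large $n$, $\hat\sigma_n$ is bounded and bounded away from zero. Hence, almost surely, $N$ is finite, $N/H$ is bounded and bounded away from zero for large $H$, and

$$
N\hat\sigma_N^2/H\to1,\qquad H^{-1}\sum_{i\le N}\bar D_i^2\to1.
$$

Kolmogorov's maximal inequality for the tour sums of $b_j$ gives $N\mathcal E=O_p(H^{1/2})$ at time $N$. By (A.5) and Lemma 1, the unfinished tours contribute $o(N^{1/2})$ to the martingales. So (A.8) becomes

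$$
N(\hat\psi_N-\psi)=\sum_{i\le N}\bar D_i+o_p(H^{1/2}).
$$

By (A.3), we can choose nonrandom $n_H$ with $n_H/H\to\infty$ and $E\max_{i\le n_H}\bar D_i^2=o(H)$. Apply Lemma 3 to $y_i=H^{-1/2}\bar D_i1\{i\le n_H\}$. Since $P(N\le n_H)\to1$, we obtain $H^{-1/2}\sum_{i\le N}\bar D_i\xrightarrow{d}\mathcal N(0,1)$, and the result follows. □

**Proof of Proposition 2** The construction uses the familiar effect of repeated significance testing (Armitage et al., 1969). In the setting of Section 3, take $\rho=0$, $s_j\equiv1$ and $Q_j=\pi_j$. All tours have length one, and (M+) holds. Let the Stage 2 chains be independent of everything else, and put $R_1=R_2=R$ and $R_3=R_4=R^2$, so that Stage 2 is negligible in (A.11).

For $l=1,2$ we have $D_i^{(l)}=g_l(X_i^{(l)})$, and $g_1(-x)=-g_2(x)$. So $Y_i=D_i^{(1)}+D_i^{(2)}$ is bounded, vanishes when step $i$ is antithetic, and has a fixed positive variance when step $i$ uses independent noise.

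Fix an integer $\ell_0$, and divide time into epochs ending at $R^{(q)}=\ell_0\,q!$. Start each epoch with independent noise. In epoch $q>\ell_0$, check at the times $n=\ell\,q!$, $1\le\ell\le\ell_0$, whether

$$
\Big|\sum_{i\le n}Y_i\Big|>z\Big(\sum_{i\le n}Y_i^2\Big)^{1/2}.
$$

After the first success, use antithetic noise for the rest of the epoch. This coupling satisfies (2.2).

Along $R=R^{(q)}$, the earlier epochs are negligible, and a fraction at least $1/\ell_0+o(1)$ of the steps use independent noise. So $1/\hat\sigma=O_p(1)$. By (A.11) and the classical CLT, the coverage tends to

$$
P\Big(\max_{1\le\ell\le\ell_0}\ell^{-1/2}|W(\ell)|\le z\Big).
$$

By the law of the iterated logarithm, this is below $\epsilon$ when $\ell_0$ is large. □
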